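\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\St}{St}

\title{Collider bias and decomposable context-specific models}
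\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Bayesian network is free of collider bias if every independence statement implied by its graph survives conditioning on further variables. We determine all such networks on binary variables, for every directed acyclic graph and with no positivity assumption. They are exactly the members of the balanced staged tree models, possibly with structural zeros, that are contained in the model of the graph. The same holds for all finite state spaces if one may also condition on sets of states. In the binary case it follows that the conditional independence ideal expressing the absence of collider bias has only toric minimal primes, generated by variables and quadrics. Every binary decomposable context-specific model is a margin of one of these components for a suitable graph. We also show that these networks can be recognized in polynomial time from their probability tables, and that they admit exact inference in polynomial time regardless of treewidth.
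\end{abstract}

\maketitle

\section{Introduction}

A discrete Bayesian network consists of a directed acyclic graph (DAG) $G$ with $p$ nodes and a distribution of $(X_1,\dots,X_p)$ that is Markov to $G$. Its conditional independence (CI) statements are read from $G$ by $d$-separation \cite{L96}. Such a statement can be destroyed by enlarging the conditioning set. In the DAG $1\to3\leftarrow2$, the variables $X_1$ and $X_2$ are independent, but they typically become dependent once $X_3$ is observed. This effect is known as \emph{collider bias} or \emph{explaining away} \cite{NDO19,WH93}. It is a basic source of spurious association in observational data, and it is the reason why the posterior distributions of a sparse network are usually not sparse.

The DAGs for which the effect never occurs are the perfect ones, in which any two parents of a node are adjacent. They define the decomposable graphical models, which have many other characterizations \cite{L96,GHKM01,GMS06,DS21}. An individual distribution, however, can be free of collider bias on a DAG that is not perfect. For a single binary collider this happens only if one of the two arrows is superfluous, an observation that goes back to Yule \cite{Y03}. With four variables, the superfluous arrow may already depend on the value of another variable. The explanation is then a context-specific independence (CSI) statement \cite{BFGK96}, and no subgraph of $G$ provides it.

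Staged trees encode such statements by declaring that certain outcomes of $X_1,\dots,X_{k-1}$ lead to the same conditional distribution of $X_k$. The \emph{balanced} staged trees define toric models \cite{DG20}, and the staged tree of a DAG is balanced exactly when the DAG is perfect \cite{DS21}. On this basis, Alexandr, Duarte and Vill \cite{ADV} proposed balanced CStrees, a subclass of these trees, as the context-specific version of decomposable models. They called them \emph{decomposable CSmodels} and showed that their ideals are generated by saturated CSI statements. In this article we show that context-specific decomposability is forced by a condition on ordinary Bayesian networks that mentions neither contexts nor staged trees. Throughout, distributions may have zeros and staged trees may omit outcomes.

\begin{theorem}[Networks without collider bias]\label{thm:main}
Let $G$ be a DAG and let $f$ be a distribution of variables $X_1,\dots,X_p$ with finite state spaces. The following are equivalent.
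\begin{enumerate}
\item For every event $\{X_1\in A_1,\dots,X_p\in A_p\}$ of positive probability, the conditional distribution given this event is Markov to $G$.
\item The distribution $f$ lies in the model of a balanced staged tree all of whose distributions are Markov to $G$.
\end{enumerate}
If all variables are binary, they are also equivalent to the following.
\begin{enumerate}
\item[(3)] Whenever $C$ $d$-separates $A$ from $B$ in $G$, the statement $X_A\ind X_B\mid X_{C\cup D}$ holds for every set $D$ of further variables.
\end{enumerate}
\end{theorem}

The characterizations cited above concern entire models. Theorem~\ref{thm:main} concerns one distribution, so it must also exclude numerical cancellations between different paths of $G$. Its proof works over $\C$ and decomposes a family of CI varieties. Let the nodes of $G$ be topologically ordered, and let $J_G$ be the ideal of the statements
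\begin{equation}\label{eq:JG}
X_k\ind X_{[k-1]\setminus\pa(k)}\mid X_{\pa(k)\cup D},\qquad k\in[p],\quad D\subseteq\{k+1,\dots,p\}.
\end{equation}
Most of these statements are not saturated, and their polynomials are not binomials.

\begin{theorem}\label{thm:primes}
Let $G$ be a DAG with binary variables. The irreducible components of $\V(J_G)$ are the maximal ones among the toric varieties of the balanced staged trees whose distributions are Markov to $G$. Every minimal prime of $J_G$ is generated by variables and quadratic binomials.
\end{theorem}

In particular, each component has a rational maximum likelihood estimator, as all staged tree models do \cite{DMS21}. All the binary models of \cite{ADV} arise from these components.

\begin{theorem}\label{thm:universal}
For every decomposable CSmodel $\MM$ on binary variables there is a DAG $G$ on a larger set of binary variables, and a component of $\V(J_G)$, such that $\MM$ is the set of margins of the positive distributions in that component.
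\end{theorem}

Condition (3) involves exponentially many statements, and computing a single marginal probability in a Bayesian network is NP-hard \cite{C90}. Nevertheless, the conditions can be tested efficiently.

\begin{theorem}\label{thm:algorithm}
Given a DAG and conditional probability tables with $N$ entries in total, zeros allowed, one can decide in deterministic polynomial time whether the network satisfies condition {\rm(1)} of Theorem~\ref{thm:main}. If it does, the algorithm returns a circuit with $O(pN)$ additions and multiplications that computes the probability of every event $\{X_1\in A_1,\dots,X_p\in A_p\}$.
\end{theorem}

These networks can have arbitrarily large treewidth (Example~\ref{ex:grid}). They include all Bayesian networks whose distribution is strictly positive and totally positive of order two (Theorem~\ref{thm:mtp}).

The closest earlier result on individual distributions is due to Geiger and Heckerman \cite[Section 6]{GH93}. For strictly positive binary distributions, they proved that two variables which are independent given every set of other variables lie in independent parts of the system. They conjectured that positivity is unnecessary, and Proposition~\ref{prop:split} confirms that this conclusion holds without it. Independence structures that are closed under enlarging the conditioning set were studied axiomatically in \cite{M92,NVG10}. Decompositions of CI ideals were obtained for small Bayesian networks in \cite{GSS05}, and for infinite families of binomial CI ideals in, for example, \cite{F11,ST13}. Our main tool is unique factorization of the network polynomial of Darwiche \cite{D03}. The determinantal test for the factors of a multilinear polynomial is known in algebraic complexity \cite{SV10}. The circuits in Theorem~\ref{thm:algorithm} are AND/OR graphs \cite{DM07}, and are weighted analogues of the decision diagrams in \cite{LLY17}.

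Three restrictions in the statements cannot be removed. Condition (3) is weaker than (1) once a variable has three states (Example~\ref{ex:ternary}). The balanced tree cannot always be chosen to be a CStree (Example~\ref{ex:notCS}). Finally, $J_G$ is not radical in general (Remark~\ref{rem:radical}).

The article is organized in the following way. Section~\ref{sec:prelim} contains background on evidence, DAGs and staged trees. Section~\ref{sec:small} works out the smallest examples. In Section~\ref{sec:blocks} we attach a balanced staged tree to every nonzero tensor, and in Section~\ref{sec:algebra} we use it to prove the main results. We assume basic commutative algebra, in particular Gauss's lemma, and refer to \cite{L96} for graphical models.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The variable $X_i$ has state space $[d_i]=\{1,\dots,d_i\}$ with $d_i\ge2$. In examples, binary states are written as $0,1$. We put $\RR_A=\prod_{i\in A}[d_i]$ and $\RR=\RR_{[p]}$. A \emph{tensor} is an element $f\in\C^{\RR}$, and a \emph{distribution} is a nonnegative tensor whose entries sum to one. For $v\in\RR_{[k]}$, the \emph{slice} $f_v$ is the tensor $y\mapsto f(vy)$ in the variables $k+1,\dots,p$, and $f(v+)$ is the sum of its entries. We call $v$ \emph{live} if $f_v\neq0$.

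\emph{Evidence} is a tuple $h=(h_1,\dots,h_p)$ of vectors $h_i\in\C^{d_i}$. It acts on tensors by
\[
(h\cdot f)(x)=f(x)\prod_{i\in[p]}h_{i,x_i}.
\]
If $f$ is a distribution, $h\geq0$ and $h\cdot f\ne0$, then the normalization of $h\cdot f$ is a \emph{posterior} of $f$. Conditioning on $\{X_1\in A_1,\dots,X_p\in A_p\}$ is the case in which $h_i$ is the indicator vector of $A_i$. The \emph{network polynomial} of $f$ is $Z_f(h)=\sum_x(h\cdot f)(x)$. It is a linear form in each vector $h_i$. We abbreviate $Z_{f_v}$ to $Z_v$.

\subsection{Independence statements}
Let $A,B,C\subseteq[p]$ be disjoint. A tensor $f$ satisfies the CSI statement $X_A\ind X_B\mid X_C=x_C$ if the matrix with rows $x_A$ and columns $x_B$, obtained by fixing $x_C$ and summing over all other variables, has rank at most one. It satisfies the CI statement $X_A\ind X_B\mid X_C$ if this holds for all $x_C$. The ideal of a set of statements is generated by the $2\times2$ minors of these matrices in $\C[p_x:x\in\RR]$. A statement is \emph{saturated} if $A\cup B\cup C=[p]$, and then its minors are binomials.

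\subsection{DAGs and staged trees}
Let $\Omega\subseteq\RR$ be nonempty, and let $L_k\subseteq\RR_{[k]}$ be the set of initial segments of length $k$ of its elements. The sets $L_0,\dots,L_p$ are the levels of a rooted tree with leaves $\Omega$ and edges $v\to vs$.

\begin{definition}
A \emph{staged tree} $\TT$ consists of such a set $\Omega$ and a partition of each level $L_{k-1}$, $k\in[p]$, into \emph{stages}, such that $\{s: vs\in L_k\}$ depends only on the stage $S$ of $v$. The edge $v\to vs$ carries the label $\theta_{S,s}$.
\end{definition}

For numerical values $\theta$ of the labels, let $f^\theta(x)$ be the product of the labels on the path from the root to $x\in\Omega$, and let $f^\theta(x)=0$ for $x\notin\Omega$. The \emph{model} $\MM(\TT)$ consists of the tensors $f^\theta$ with $\theta>0$ and $\sum_s\theta_{S,s}=1$ for all $S$. We write $\V(\TT)\subseteq\C^\RR$ for the Zariski closure of the cone over $\MM(\TT)$.

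A tensor $f$ is \emph{Markov} to $\TT$ if it vanishes outside $\Omega$ and
\begin{equation}\label{eq:stage}
f(vs+)\,f(wr+)=f(vr+)\,f(ws+)
\end{equation}
for all $v,w\in L_{k-1}$ in a common stage and all $s,r\in[d_k]$. For a distribution, this says that $X_k$ has the same conditional distribution at all live vertices of a stage. Thus $\MM(\TT)$ consists of the distributions with support $\Omega$ that are Markov to $\TT$, and every tensor in $\V(\TT)$ is Markov to $\TT$.

A staged tree is a \emph{CStree} \cite{DS22} if $\Omega=\RR$ and every stage $S\subseteq L_{k-1}$ is obtained by fixing the values of the variables in some set $C_S\subseteq[k-1]$. We always order the nodes of a DAG $G$ so that $\pa(k)\subseteq[k-1]$. The CStree $\TT_G$ has one stage in $L_{k-1}$ for each value of $X_{\pa(k)}$, and being Markov to $G$ means being Markov to $\TT_G$. For distributions, with or without zeros, this is equivalent to the factorization $f(x)=\prod_k\theta_k(x_k\mid x_{\pa(k)})$ into conditional probability tables, and to the validity of all $d$-separation statements \cite[Section 3.2.2]{L96}.

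\begin{definition}
A tensor $f$ is \emph{stable} for a staged tree $\A$ if $h\cdot f$ is Markov to $\A$ for all evidence $h$. The variety of stable tensors is denoted by $\St(\A)$, and $\St(G):=\St(\TT_G)$.
\end{definition}

We have $(h\cdot f)(vs+)=h_{1,v_1}\cdots h_{k-1,v_{k-1}}h_{k,s}Z_{vs}(h)$. Hence equation \eqref{eq:stage} for $h\cdot f$ reads
\begin{equation}\label{eq:delta}
h_{k,s}h_{k,r}\Big(\prod_{i<k}h_{i,v_i}h_{i,w_i}\Big)\Delta^{s,r}_{v,w}(h)=0,
\qquad\text{where}\quad \Delta^{s,r}_{v,w}:=Z_{vs}Z_{wr}-Z_{vr}Z_{ws}.
\end{equation}
The polynomial $\Delta^{s,r}_{v,w}$ is a quadratic form in each of $h_{k+1},\dots,h_p$. For binary variables and $\A=\TT_G$, the generators of $J_G$ are the values of these polynomials at the points with $h_l\in\{(1,0),(0,1),(1,1)\}$ for all $l>k$. The set $D$ in \eqref{eq:JG} is the set of $l$ with $h_l\ne(1,1)$.

\subsection{Balanced staged trees}
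For a vertex $v$, let $t(v)$ be the sum, over all paths from $v$ to a leaf, of the product of the labels on the path. The tree is \emph{balanced} if
\[
t(vs)\,t(wr)=t(vr)\,t(ws)
\]
as polynomials in the labels, whenever $v,w$ are in a common stage and $vs,vr$ are vertices. A \emph{decomposable CSmodel} is the model of a balanced CStree \cite{ADV}. The next lemma is essentially contained in \cite{DG20}. We include its short proof.

\begin{lemma}\label{lem:balanced}
Let $\TT$ be balanced. For every $\theta>0$, the normalization of $f^\theta$ lies in $\MM(\TT)$. The variety $\V(\TT)$ is the closure of the image of the monomial map $\theta\mapsto f^\theta$. It is irreducible, and $h\cdot\V(\TT)\subseteq\V(\TT)$ for all evidence $h$.
\end{lemma}

\begin{proof}
Let $\theta>0$. The numbers $\theta_{S,s}t(vs)/t(v)$ sum to one over $s$. They do not depend on $v\in S$, because the vectors $(t(vs))_s$ for $v\in S$ are proportional. Their product along the path to a leaf $x$ is $f^\theta(x)/t(\mathrm{root})$. This proves the first claim. Rescaling the labels at the root shows that $\{f^\theta:\theta>0\}$ is the whole cone over $\MM(\TT)$. Positive labels are Zariski dense, so the description of $\V(\TT)$ and its irreducibility follow. Finally, $h\cdot f^\theta$ is obtained by replacing $\theta_{S,s}$ with $\theta_{S,s}h_{k,s}$ for every stage $S\subseteq L_{k-1}$.
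\end{proof}

\section{Collider bias in three and four variables}\label{sec:small}

The first two examples are instances of Proposition~\ref{prop:split} below.

\begin{example}\label{ex:yule}
Let $G$ be $1\to3\leftarrow2$ with binary variables, and let $P_0,P_1$ be the $2\times2$ matrices obtained by fixing $X_3$. Then
\[
J_G=\langle\det P_0,\ \det P_1,\ \det(P_0+P_1)\rangle.
\]
The variety has two components, given by $X_1\ind X_{\{2,3\}}$ and by $X_2\ind X_{\{1,3\}}$. They are the models of the two perfect DAGs obtained by deleting an arrow. This is Yule's observation.
\end{example}

\begin{example}\label{ex:four}
Let $G$ be the complete DAG on four binary variables with the edge $2\to3$ removed. Then $J_G$ is the ideal of $X_2\ind X_3\mid X_1$ and $X_2\ind X_3\mid X_{\{1,4\}}$. Example~\ref{ex:yule} applies to each value of $X_1$ separately, so there are four components. Two of them are DAG models. A third is given by
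\[
X_3\ind X_{\{2,4\}}\mid X_1=0,\qquad X_2\ind X_{\{3,4\}}\mid X_1=1,
\]
and the fourth is obtained by exchanging the values of $X_1$. The third component is the model of \cite[Example 3.6]{ADV}, which was introduced there as a decomposable CSmodel with a non-perfect context DAG. If $X_1$ is replaced by $m$ binary variables, there are $2^{2^m}$ components, one for each choice of a superfluous arrow in each context.
\end{example}

\begin{example}\label{ex:ternary}
In $1\to3\leftarrow2$, let $X_1,X_2$ be independent fair coins. Let $X_3$ take the values $1,2,3$ with probabilities $a$, $(1-a)b$ and $(1-a)(1-b)$, where $a=a(x_1)$ and $b=b(x_2)$ are nonconstant functions with values in $(0,1)$. Each probability is a function of $x_1$ times a function of $x_2$, so $X_1\ind X_2\mid X_3$. The event $X_3\in\{1,2\}$ has conditional probability $1-(1-a)(1-b)$, which is a matrix of rank two. Thus (3) holds in Theorem~\ref{thm:main}, but (1) fails.
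\end{example}

\section{Combinatorial properties of blocks}\label{sec:blocks}

\subsection{Blocks and conditioning}
Let $f\ne0$ be a tensor. Every factor of $Z_f$ is homogeneous of degree zero or one in each $h_i$. The irreducible factors therefore partition the variables into sets $B$, which we call the \emph{blocks} of $f$. Correspondingly, $f$ is a product of tensors $q$ on its blocks, each unique up to a nonzero scalar. We write $[q]$ for the class of $q$ up to such scalars. The blocks of a product $q\otimes g$ are those of $q$ together with those of $g$. For a distribution, the blocks form the finest partition into mutually independent subvectors, and the factors are the marginal distributions.

\begin{lemma}\label{lem:test}
Suppose that a polynomial is a quadratic form in each of several vectors $h_l$. If it vanishes whenever every $h_l$ is the indicator vector of one or two states, then it is zero.
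\end{lemma}

\begin{proof}
A quadratic form is determined by its values at the unit vectors $e_s$ and at the sums $e_s+e_r$ with $s\neq r$. Apply this to one vector $h_l$ at a time.
\end{proof}

For a binary variable, these test vectors correspond to observing one of its values or to not observing it. This is why ordinary conditioning suffices in the binary case.

\begin{proposition}\label{prop:split}
Let $[p]=A_1\sqcup A_2\sqcup C\sqcup E$ with $A_1,A_2\neq\varnothing$, and suppose that the variables in $E$ are binary. A tensor satisfies $X_{A_1}\ind X_{A_2}\mid X_{C\cup D}$ for all $D\subseteq E$ if and only if, for every $x_C\in\RR_C$, there is a partition $E=E_1\sqcup E_2$ for which it satisfies the saturated statement
\[
X_{A_1\cup E_1}\ind X_{A_2\cup E_2}\mid X_C=x_C.
\]
\end{proposition}

\begin{proof}
Fix $x_C$, and let $g$ be the resulting tensor. We may assume $g\ne0$. Regard $X_{A_1}$ and $X_{A_2}$ as single variables, with evidence vectors $a$ and $b$, and write $Z_g=\sum_{s,r}a_sb_rM_{sr}(h_E)$. The CI statements say that the $2\times2$ minors of $M$ vanish at the points of Lemma~\ref{lem:test}. Equivalently, $M$ has rank one over the field $K=\C(h_E)$. This is clearly implied by the saturated statement.

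Conversely, if $M$ has rank one, then $Z_g$ is the product of a linear form in $a$ and a linear form in $b$ over $K$. By Gauss's lemma, no irreducible factor of $Z_g$ involves both $a$ and $b$. Let $E_1$ consist of the variables of $E$ in the block of $X_{A_1}$.
\end{proof}

For $C=\varnothing$ and singletons $A_1,A_2$, this is the theorem of Geiger and Heckerman \cite{GH93} without the positivity assumption.

\begin{corollary}
If a set of CI statements on binary variables is closed under enlarging the conditioning set, then all minimal primes of its ideal are binomial ideals.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:split}, the variety is a finite union of varieties defined by saturated CSI statements. Over $\C$, the minimal primes of a binomial ideal are binomial \cite{ES96}.
\end{proof}

\subsection{The block tree}
Let $f\ne0$ and let $v\in\RR_{[k-1]}$ be live. We define
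\[
\sigma_f(v):=(B,[q]),
\]
where $B\subseteq\{k,\dots,p\}$ is the block of $f_v$ that contains $k$, and $q$ is its factor.

\begin{lemma}\label{lem:gauss}
Let $v,w\in\RR_{[k-1]}$ be live. Then $\Delta^{s,r}_{v,w}$ is the zero polynomial for all $s,r\in[d_k]$ if and only if $\sigma_f(v)=\sigma_f(w)$.
\end{lemma}

\begin{proof}
The polynomial $Z_v=\sum_sh_{k,s}Z_{vs}$ is a nonzero linear form in $h_k$ over the unique factorization domain $\C[h_{k+1},\dots,h_p]$. Its primitive part is irreducible, and so it equals $Z_q$ up to a scalar. The polynomials $\Delta^{s,r}_{v,w}$ vanish if and only if $Z_v$ and $Z_w$ are proportional over the fraction field. This holds if and only if their primitive parts agree up to a scalar.
\end{proof}

\begin{definition}
The \emph{block tree} $\TT_f$ is the staged tree with leaves $\supp f$ whose stages are the level sets of $\sigma_f$.
\end{definition}

The vertices of $\TT_f$ are the live $v$. It is a staged tree because $vs$ is live if and only if the slice $q_s$ is nonzero. For a distribution $f$, Lemma~\ref{lem:gauss} says that two vertices are in the same stage exactly when they give the same conditional distribution of the next variable under a generic posterior.

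\begin{lemma}\label{lem:local}
Let $v\in\RR_{[k-1]}$ be live with $\sigma_f(v)=(B,[q])$. Put $B'=\{k,\dots,p\}\setminus B$ and write $f_v=q\otimes g$. The leaves of $\TT_f$ below $v$ are the outcomes $vy$ with $y_B\in\supp q$ and $y_{B'}\in\supp g$. On the path to $vy$, the label of the edge belonging to $X_l$ is a function of $(\sigma_f(v),y_B)$ if $l\in B$, and a function of $(v,y_{B'})$ if $l\in B'$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $u=vy_k\cdots y_{l-1}$. Then $f_u$ is the product of the slice of $q$ at $y_{B\cap[l-1]}$ and the slice of $g$ at $y_{B'\cap[l-1]}$. The block of $l$ and its factor are read from the first slice if $l\in B$, and from the second if $l\in B'$. The label is determined by $\sigma_f(u)$ and $y_l$.
\end{proof}

\begin{theorem}\label{thm:blocktree}
For every nonzero tensor $f$, the tree $\TT_f$ is balanced and $f\in\V(\TT_f)$. If $f$ is a distribution, then $f\in\MM(\TT_f)$.
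\end{theorem}

\begin{proof}
Let $v\in L_{k-1}$ lie in the stage $S$. By Lemma~\ref{lem:local}, the sum defining $t(vs)$ splits as
\[
t(vs)=a_{S,s}\,b_v.
\]
Here $a_{S,s}$ is the sum, over all $y_B\in\supp q$ with $y_k=s$, of the product of the labels belonging to $B\setminus\{k\}$. It depends only on $S$ and $s$. Likewise, $b_v$ is the sum over $y_{B'}\in\supp g$ of the product of the labels belonging to $B'$, and it does not depend on $s$. For $v,w\in S$, both $t(vs)t(wr)$ and $t(vr)t(ws)$ equal $a_{S,s}a_{S,r}b_vb_w$. Hence $\TT_f$ is balanced.

Choose evidence $h$ without zero entries such that $Z_u(h)\ne0$ for all live $u$. For $v\in S\subseteq L_{k-1}$, put
\[
\theta_{S,s}=\frac{h_{k,s}Z_{vs}(h)}{Z_v(h)}=\frac{h_{k,s}Z_{q_s}(h)}{Z_q(h)}.
\]
The second expression depends only on $S$ and $s$. The product along a path telescopes, so $f^\theta=(h\cdot f)/Z_f(h)$. By Lemma~\ref{lem:balanced}, $h\cdot f$ lies in $\V(\TT_f)$. Acting with the entrywise inverse of $h$ shows that $f$ does too. For a distribution, we may take all entries of $h$ to be one, and then the $\theta_{S,s}$ are conditional probabilities.
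\end{proof}

Balanced trees are known to have quadratic ideals \cite{AD21}; see also \cite[Theorem 5.3]{ADV}. For block trees the generators have a direct description. Let $x,y$ be leaves of $\TT_f$ whose paths meet a common stage $(B,[q])$. An \emph{exchange} replaces $x,y$ by the outcomes $x',y'$ obtained by swapping $x_B$ and $y_B$.

\begin{proposition}\label{prop:quadrics}
The ideal of $\V(\TT_f)$ is generated by the variables $p_x$ with $x\notin\supp f$ and by the binomials $p_xp_y-p_{x'}p_{y'}$ of all exchanges.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local}, an exchange produces two leaves and preserves the multiset of labels on the two paths. So its binomial lies in the toric ideal. By \cite[Theorem 3.1]{DSt98}, it remains to connect by exchanges any two lists $x^1,\dots,x^n$ and $y^1,\dots,y^n$ of leaves with the same multiset of labels.

Suppose that $x^a$ and $y^a$ agree in their first $k-1$ coordinates for all $a$. Fix a stage $S\subseteq L_{k-1}$ and consider the indices $a$ whose paths meet $S$. The labels $\theta_{S,s}$ occur equally often in both lists, so for these $a$ the values $x^a_k$ are a permutation of the values $y^a_k$. An exchange at $S$ transposes two of these values and leaves the first $k-1$ coordinates unchanged. We can therefore make the lists agree in their first $k$ coordinates. Induction on $k$ finishes the proof.
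\end{proof}

\section{Algebraic characterization of stable networks}\label{sec:algebra}

\subsection{Main results}
We prove the characterization for an arbitrary ambient staged tree, so that it covers CStrees as well as DAGs.

\begin{theorem}\label{thm:general}
Let $\A$ be a staged tree and let $f\ne0$ be a tensor. The following are equivalent.
\begin{enumerate}
\item[(a)] The tensor $f$ is stable for $\A$.
\item[(b)] The tensor $h\cdot f$ is Markov to $\A$ whenever every $h_i$ is the indicator vector of one or two states.
\item[(c)] The support of $f$ consists of leaves of $\A$, and $\sigma_f$ is constant on the live vertices of each stage of $\A$.
\item[(d)] We have $f\in\V(\TT)$ for a balanced staged tree $\TT$ whose distributions are all Markov to $\A$.
\end{enumerate}
In {\rm(d)} one may take $\TT=\TT_f$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Taking $h$ to be the indicator of a single outcome gives the claim on the support. Let $v,w\in L_{k-1}$ be in a common stage of $\A$, and let $s,r\in[d_k]$. Let $h_i$ be the indicator of $\{v_i,w_i\}$ for $i<k$, and let $h_k$ be the indicator of $\{s,r\}$. The monomial in \eqref{eq:delta} is then one. Hence $\Delta^{s,r}_{v,w}$ vanishes at all points of Lemma~\ref{lem:test}, and so it is zero. Lemma~\ref{lem:gauss} gives (c).

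Assume (c), and let $g\in\MM(\TT_f)$. Then $g$ has the same support and the same live vertices as $f$. Two live vertices in a stage of $\A$ lie in a common stage of $\TT_f$, so $g$ satisfies \eqref{eq:stage} for them. If one of the two vertices is not live, both sides of \eqref{eq:stage} vanish. Thus $g$ is Markov to $\A$, and (d) follows from Theorem~\ref{thm:blocktree}.

Assume (d). Being Markov to $\A$ is defined by homogeneous equations, so it holds on all of $\V(\TT)$. By Lemma~\ref{lem:balanced}, $h\cdot f\in\V(\TT)$ for all $h$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primes}]
By Lemma~\ref{lem:test} and the description of the generators of $J_G$ after \eqref{eq:delta}, we have $\V(J_G)=\St(G)$. By Theorem~\ref{thm:general}, this is the union of the varieties $\V(\TT)$ in (d). There are finitely many of them and each is irreducible, so the maximal ones are the components. The block trees $\TT_f$ of stable tensors $f$ already give the whole union. Hence each component has the form $\V(\TT_f)$, and Proposition~\ref{prop:quadrics} gives its ideal.
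\end{proof}

The same proof describes the components of $\St(\A)$ for every staged tree $\A$ and all finite state spaces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} to $\A=\TT_G$. Condition (1) implies (b), because an event of probability zero gives the zero tensor. Then (2) holds with $\TT=\TT_f$, by Theorem~\ref{thm:blocktree}. Conversely, (2) implies (d), hence (a), hence (1).

Now let all variables be binary. If (1) holds, then every conditional distribution given $X_D=x_D$ satisfies all $d$-separation statements of $G$, which is (3). If (3) holds, then $f$ satisfies the statements \eqref{eq:JG}. Thus $f\in\V(J_G)=\St(G)$, and (1) follows.
\end{proof}

Nothing new appears if the graph is allowed to change with the evidence.

\begin{corollary}
Let $f$ be a distribution of variables with at most $d$ states. Suppose that each posterior of $f$ under positive evidence is Markov to some DAG with at most $m$ parents per node, where the DAG and its ordering may depend on the evidence. Then, for a suitable ordering of the variables, $f$ lies in a balanced staged tree model with at most $pd^m$ stages.
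\end{corollary}

\begin{proof}
For each DAG $G$, the set of $h$ for which $h\cdot f$ is Markov to $G$ is Zariski closed. Finitely many of these sets cover the positive orthant, so one of them is the whole space. For this $G$, condition (c) shows that each level of $\TT_f$ has at most $d^m$ stages.
\end{proof}

\begin{remark}\label{rem:radical}
The ideal $J_G$ need not be radical. Let $G$ be the complete DAG on $n+2$ binary variables with the edge $1\to2$ removed. Then $J_G$ has $3^n$ generators. Near the all-ones tensor, use the analytic coordinates $\lambda_A$ defined by $\log f(x)=\sum_A\lambda_A\prod_{i\in A}x_i$. By Proposition~\ref{prop:split}, $\V(J_G)$ is locally a union of coordinate subspaces, one for each bipartition separating $1$ from $2$. Each is given by $\lambda_A=0$ for all $A$ meeting both parts. The ideal of this union is a monomial ideal, and every Hamiltonian path from $1$ to $2$ in the complete graph gives a minimal generator. So the radical of $J_G$ needs at least $n!$ generators, and $n!>3^n$ for $n\ge7$.
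\end{remark}

\subsection{Components and decomposable CSmodels}
Let $\TT$ be a CStree. We call $f\in\MM(\TT)$ \emph{separating} if distinct stages in a level have distinct conditional distributions under $f$. Such $f$ form a dense open subset of $\MM(\TT)$.

\begin{lemma}\label{lem:separating}
Let $\TT$ be a CStree and let $f\in\MM(\TT)$ be separating. Then $f$ is stable for $\TT$ if and only if $\TT$ is balanced, and in this case $\TT=\TT_f$.
\end{lemma}

\begin{proof}
If $\TT$ is balanced, then $f$ is stable by Theorem~\ref{thm:general}(d). If $f$ is stable, then $\sigma_f$ is constant on the stages of $\TT$. It takes distinct values on distinct stages, since $\sigma_f(v)$ determines the conditional distribution at $v$. So $\TT=\TT_f$, which is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\MM=\MM(\TT)$ for a balanced CStree $\TT$. For each stage $S\subseteq L_{k-1}$, introduce a binary variable $U_S$, placed after $X_{k-1}$ and before $X_k$. In the DAG $G$, the parents of $U_S$ are the variables $X_{C_S}$ whose values define $S$. The parents of $X_k$ are $X_1,\dots,X_{k-1}$ and all $U_S$ with $S\subseteq L_{k-1}$. For a tensor $f\in\C^\RR$, put
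\[
\hat f(x,u)=f(x)\prod_Sw_S(u_S,x),\qquad
w_S(u_S,x)=\begin{cases}
2/3&\text{if }x_{[k-1]}\in S\text{ and }u_S=x_k,\\
1/3&\text{if }x_{[k-1]}\in S\text{ and }u_S\ne x_k,\\
1/2&\text{if }x_{[k-1]}\notin S,
\end{cases}
\]
where $S\subseteq L_{k-1}$. The map $f\mapsto\hat f$ is linear, and the $X$-margin of $\hat f$ is $f$.

Let $f\in\MM(\TT)$ be separating, so that $\TT=\TT_f$. We verify condition (c) of Theorem~\ref{thm:general} for $\hat f$ and $G$. The predecessors of $X_k$ that are not its parents are the $U_S$ from earlier levels. They change the slice at a vertex preceding $X_k$ only by a scalar, so (c) holds for $X_k$.

Next, fix values of all predecessors of $U_S$, where $S\subseteq L_{k-1}$, and let $v$ be the value of $X_{[k-1]}$. If $v\notin S$, then $U_S$ forms a block by itself, with uniform factor. If $v\in S$, then $w_{S'}=1/2$ for all other stages $S'\subseteq L_{k-1}$. Write $\sigma_f(v)=(B,[q])$. By Lemma~\ref{lem:local}, the slice of $\hat f$ is the product of
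\[
q(x_B)\,w_S(u_S,x)\prod_{l\in B\setminus\{k\}}\ \prod_{S'\subseteq L_{l-1}}w_{S'}(u_{S'},x)
\]
and a tensor in the remaining variables. By the same lemma, the displayed factor involves no $X$-variables outside $B$, and it is the same for all $v\in S$. It contains the block of $U_S$. Thus $\sigma_{\hat f}$ depends only on whether $v\in S$, which is determined by the parents of $U_S$. This proves $\hat f\in\St(G)$.

By density, the image of $\V(\TT)$ under $f\mapsto\hat f$ lies in $\St(G)$. It is irreducible, so it lies in a component $\V(\TT')$. This component contains positive tensors, so $\TT'$ omits no outcome and the positive distributions in $\V(\TT')$ form $\MM(\TT')$. Their margins include all of $\MM(\TT)$.

For the reverse inclusion, consider the $g\in\MM(\TT')$ with the following property: for every stage $S\subseteq L_{k-1}$ of $\TT$, the variables $U_S$ and $X_k$ are dependent given any values of the predecessors of $U_S$ with $v\in S$. This is a Zariski open condition that holds for $\hat f$, so it holds on a dense subset of $\MM(\TT')$. For such $g$, the variable $X_k$ lies in the block of $U_S$. By (c), the conditional distribution of $X_k$ is then the same for all values of the predecessors of $U_S$ with $v\in S$. Averaging over the $U$-variables shows that the $X$-margin of $g$ is Markov to $\TT$. By continuity, this holds for all $g\in\MM(\TT')$. These margins are positive, so they lie in $\MM(\TT)$.
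\end{proof}

The next example shows why Theorem~\ref{thm:main} needs balanced trees beyond the CStrees of \cite{ADV}, even for positive distributions.

\begin{example}\label{ex:notCS}
Take seven binary variables with $\pa(2)=\{1\}$, $\pa(3)=\pa(4)=\{1,2\}$, $\pa(5)=\{1,3\}$, $\pa(6)=[5]$ and $\pa(7)=\{2,3,6\}$. Let
\[
f(x)\propto\exp\big((1-x_1)(1-x_2)x_4x_6+x_1(1-x_3)x_5x_6+(1-x_2x_3)x_6x_7\big).
\]
If $x_1=x_2=0$, the block of $X_4$ has the factor $\exp(x_4x_6+x_6x_7)$. Otherwise $X_4$ is an independent fair coin. The same holds for $X_5$ with the context $x_1=1,x_3=0$. Condition (c) is immediate for the other variables, so $f\in\St(G)$.

Suppose that $f\in\MM(\TT)$ for a balanced CStree whose distributions are Markov to $G$. A generic $g\in\MM(\TT)$ is stable and separating. As for $f$, the variable $X_7$ depends on $X_4$ in the first context and on $X_5$ in the second, so it lies in their blocks. By (c), the conditional distribution of $X_7$ given $(x_2,x_3,x_6)$ is the same at $(0,0,1)$, $(0,1,1)$ and $(1,0,1)$. All the corresponding vertices lie in one stage of $\TT$. Since $\TT$ is a CStree, this stage also contains the vertices with $(x_2,x_3,x_6)=(1,1,1)$. But $f$ has a different conditional distribution there, a contradiction.
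\end{example}

\subsection{Total positivity}
A distribution is \emph{totally positive of order two} ($\mathrm{MTP}_2$) if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We use the following standard facts, all recalled in \cite[Sections 3 and 5]{FLSUWZ}. A positive distribution is $\mathrm{MTP}_2$ if and only if the inequality holds on all elementary squares, that is, for $x,y$ that differ by one in two coordinates and agree elsewhere. Conditional distributions of an $\mathrm{MTP}_2$ distribution are $\mathrm{MTP}_2$. Its covariances are nonnegative, and its conditional means are nondecreasing in the conditioning variables. Finally, by a theorem of Lebowitz and Newman, two of its subvectors are independent if all covariances between them vanish.

\begin{theorem}\label{thm:mtp}
Let $\TT$ be a CStree.
\begin{enumerate}
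\item Every $\mathrm{MTP}_2$ distribution in $\MM(\TT)$ is stable for $\TT$.
\item The $\mathrm{MTP}_2$ distributions have nonempty interior in $\MM(\TT)$ if and only if $\TT$ is balanced and, for every $k$, the stages in $L_{k-1}$ are the level sets of a coordinatewise nondecreasing function $\gamma_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Condition $f$ on the context that defines a stage $S\subseteq L_{k-1}$. In the resulting distribution, having positive covariance is an equivalence relation on the variables; compare \cite[Theorem 5.5]{FLSUWZ}. Indeed, if $X_j$ has positive covariance with both $X_i$ and $X_l$, then
\[
\operatorname{Cov}(X_i,X_l)\ge\operatorname{Cov}\big(\mathbb E[X_i\mid X_j],\mathbb E[X_l\mid X_j]\big)>0,
\]
since both conditional means are nondecreasing and nonconstant. The class of $k$ is independent of the other variables. It does not meet $[k-1]\setminus C_S$, because $S$ is a stage. Its marginal distribution is therefore a common factor of all slices $f_v$ with $v\in S$. Hence $\sigma_f$ is constant on $S$.

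(2) A nonempty open subset of $\MM(\TT)$ contains an $f$ for which $\gamma_k(v)=\mathbb E[X_k\mid v]$ takes distinct values on distinct stages. If $f$ is $\mathrm{MTP}_2$, then $\gamma_k$ is nondecreasing, and $\TT$ is balanced by (1) and Lemma~\ref{lem:separating}.

Conversely, let $f(x)\propto\exp\big(\sum_k\varepsilon^kx_k\gamma_k(x_{[k-1]})\big)$ with $\varepsilon>0$ small. By Lemma~\ref{lem:balanced}, $f\in\MM(\TT)$. Consider an elementary square in the coordinates $i<j$, and let $v\le w$ be its two initial segments of length $j-1$. If they lie in different stages, the log odds ratio of $f$ on the square is $\varepsilon^j(\gamma_j(w)-\gamma_j(v))+O(\varepsilon^{j+1})>0$. If they lie in the same stage, then $\sigma_g(v)=\sigma_g(w)$ for every $g\in\MM(\TT)$, so the log odds ratio vanishes on the whole model. Hence a neighborhood of $f$ in $\MM(\TT)$ consists of $\mathrm{MTP}_2$ distributions.
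\end{proof}

\begin{remark}
The argument for (1) must be applied in one context at a time. For instance, the distribution proportional to $\exp\big((1-x_1)x_2x_4+x_1x_3x_4+x_1x_2+x_1x_4\big)$ is $\mathrm{MTP}_2$ and lies in the third component of Example~\ref{ex:four}. It satisfies $X_2\ind X_3\mid X_1$, although its concentration graph contains the path $2-4-3$. Thus the faithfulness statement in \cite[Section 6]{FLSUWZ}, which we do not use, fails for this distribution.
\end{remark}

\subsection{Context-specific directed moralization}
The block tree may have exponentially many vertices, but for a stable network it has at most $N$ stages. We compute these from the last variable to the first, and store them in the following form.

\begin{definition}
A \emph{diagram} is a finite set of nodes. Each node $\nu$ has a nonempty \emph{scope} $B_\nu\subseteq[p]$, an \emph{index} $k=\min B_\nu$, and a distribution $\theta_\nu$ on $[d_k]$. For each $s$ with $\theta_\nu(s)>0$, it has a set $\mathrm{ch}(\nu,s)$ of nodes whose scopes partition $B_\nu\setminus\{k\}$. There is also a set of \emph{initial} nodes whose scopes partition $[p]$.
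\end{definition}

Each node defines a distribution $q_\nu$ on its scope through the recursion
\begin{equation}\label{eq:circuit}
Z_{q_\nu}=\sum_{s:\,\theta_\nu(s)>0}\theta_\nu(s)\,h_{k,s}\prod_{\mu\in\mathrm{ch}(\nu,s)}Z_{q_\mu}.
\end{equation}
The distribution of the diagram is the product of the $q_\nu$ over the initial nodes. It can be sampled in the order $X_1,\dots,X_p$, starting with the initial nodes as the pending ones. Before step $k$, the scopes of the pending nodes partition $\{k,\dots,p\}$, and the conditional distribution of these variables is the product of their $q_\nu$. Exactly one pending node $\nu$ has index $k$. We draw $X_k=s$ from $\theta_\nu$ and replace $\nu$ by $\mathrm{ch}(\nu,s)$. We say that the outcome \emph{uses} $\nu$.

Whether a partial assignment has positive probability is decided by evaluating \eqref{eq:circuit} with Boolean operations. By setting the other nodes of index $k$ to false, one also decides whether it extends to an outcome of positive probability that uses a given node of index $k$. We call these tests \emph{queries}.

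Now let $f$ be a distribution, let $u\in\RR_{[j]}$ be live, and let $k>j$. We say that $k$ is \emph{settled} at $u$ if $\sigma_f$ takes a single value on the live extensions of $u$ in $\RR_{[k-1]}$.

\begin{lemma}\label{lem:settled}
The index $k$ is settled at $u$ if and only if $k$ is the least element of a block of $f_u$. The single value of $\sigma_f$ is then this block with its factor.
\end{lemma}

\begin{proof}
If $k$ is the least element of a block, then fixing $X_{j+1},\dots,X_{k-1}$ changes neither the block nor its factor. Conversely, suppose that $\sigma_f$ has the single value $(B,[q])$. Then $f_{uy}=q\otimes g_y$ for every extension $uy\in\RR_{[k-1]}$, where $g_y=0$ if $uy$ is not live. So $q$ is a factor of $f_u$. Since $Z_q$ is irreducible, $B$ is a block of $f_u$.
\end{proof}

The values of $\sigma_f$ are the nodes of a diagram $\mathcal D_f$ for $f$. Its initial nodes are the blocks of $f$ with their factors, and these belong to the indices settled at the root. For $v\in\RR_{[j-1]}$ and $\nu=\sigma_f(v)=(B,[q])$, the distribution $\theta_\nu$ is the conditional distribution of $X_j$ at $v$, and $\mathrm{ch}(\nu,s)$ consists of the blocks of $q_s$ with their factors. The other blocks of $f_{vs}$ are already blocks of $f_v$. So Lemma~\ref{lem:settled} gives
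\begin{equation}\label{eq:children}
\mathrm{ch}(\nu,s)=\{\text{the value of }\sigma_f\text{ for }k:\ k>j\text{ is settled at }vs\text{ but not at }v\}.
\end{equation}
By \eqref{eq:circuit}, two nodes of $\mathcal D_f$ with the same index are equal if and only if they have the same $\theta_\nu$ and the same children. By induction on $k$, the pending nodes after $x_{[k-1]}$ are the blocks of $f_{x_{[k-1]}}$. Hence the node of index $k$ used by $x$ is $\sigma_f(x_{[k-1]})$.

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $f(x)=\prod_k\theta_k(x_k\mid x_{\pa(k)})$. We treat the margins on $[1],[2],\dots,[p]$ in turn. For each, we either find that it is not stable or construct a diagram for it with at most $N$ nodes and $pN$ child pointers. If a margin is not stable, then neither is $f$. The margin on $[1]$ is stable and has a diagram with one node. So we may assume that we have a diagram for the margin on $[p-1]$, and hence can answer queries about $X_{[p-1]}$.

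We construct a candidate for $\mathcal D_f$. For $j=p,p-1,\dots,1$, and for each $y\in\RR_{\pa(j)}$ of positive probability, we define a node $\nu(j,y)$ as follows. Using queries, choose a live $v\in\RR_{[j-1]}$ with $v_{\pa(j)}=y$. For $k>j$, and for $u$ equal to $v$ or to a live $vs$, list the $z\in\RR_{\pa(k)}$ that have positive probability jointly with $u$. Declare $k$ to be settled at $u$ if all the corresponding nodes $\nu(k,z)$ coincide. Give $\nu(j,y)$ the distribution $\theta_j(\cdot\mid y)$ and the children prescribed by \eqref{eq:children}, and identify nodes of index $j$ that have the same data. A node is initial if it is the only one of its index.

We then test whether the candidate is a diagram, with scopes computed recursively from the children, and whether it has the following property.
\begin{itemize}
\item[$(*)$] For every outcome $x$ of positive probability in the candidate and every $k$, the node $\nu(k,x_{\pa(k)})$ is defined and is used by $x$.
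\end{itemize}
This takes one query to the candidate for each pair of a node of index $k$ and a value in $\RR_{\pa(k)}$.

If $f$ is stable, then $\sigma_f(v)$ depends only on $v_{\pa(j)}$ by Theorem~\ref{thm:general}(c). Descending induction on $j$ shows that $\nu(j,y)=\sigma_f(v)$. So the candidate is $\mathcal D_f$, and it passes both tests.

Conversely, suppose that the candidate passes both tests. By $(*)$, its conditional distributions are the given tables, so its distribution is $f$. For every live $v\in\RR_{[k-1]}$, the slice $f_v$ then has the factor $q_\nu$ with $\nu=\nu(k,v_{\pa(k)})$, and this factor involves $X_k$. Hence $\sigma_f(v)$ depends only on $v_{\pa(k)}$, and $f$ is stable by Theorem~\ref{thm:general}.

The candidate has at most $|\RR_{\pa(j)}|$ nodes of index $j$, each with at most $pd_j$ child pointers. The procedure makes polynomially many queries, and it only compares table entries with each other and with zero. Finally, \eqref{eq:circuit} is a circuit of size $O(pN)$ for $Z_f$. Its values at indicator vectors are the required probabilities.
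\end{proof}

If the tables are positive and generic, then $k$ can be settled only after its last parent $j$ is observed, and the test amounts to $\pa(k)\setminus\{j\}\subseteq\pa(j)$. The directed moralization of \cite[Definition 5.9]{ADV} enforces this inclusion by adding edges. The recursion \eqref{eq:children} is the version of it that works one context at a time. Our last example shows how much the two can differ.

\begin{example}\label{ex:grid}
Take a fair coin $X_0$, followed by binary variables $X_{a,b}$ on an $n\times n$ grid in lexicographic order. The parents of $X_{a,b}$ are $X_0$ and those of $X_{a,b-1}$ and $X_{a-1,b}$ that exist. If $X_0=0$, let $X_{a,b}$ agree with $X_{a,b-1}$ with probability $2/3$. If $X_0=1$, use $X_{a-1,b}$ instead. If the required neighbor does not exist, let $X_{a,b}$ be a fair coin.

Given all predecessors, the block of $X_{a,b}$ is the rest of its row or the rest of its column, according to the value of $X_0$. Its factor depends only on the parents of $X_{a,b}$, so the network is stable. Its concentration graph contains the grid, so every decomposable graphical model containing it has a clique of size greater than $n$. Yet the block tree has only $O(n^2)$ stages, and every posterior is again a Bayesian network on the same DAG, with at most three parents per node.
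\end{example}

\end{document}
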